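# How Many Input Networks Does a Sum-Product Layer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sum-Product layer of Kicki, Ozay and Skrzypczyński computes each feature invariant to a group $G\le S_n$ from $n$ separate input networks. We ask how many of them must be different for the architecture to remain universal. Three suffice for every abelian group, and cyclic groups of order at least three need all three. The worst case is exactly $\lfloor\log_2 n\rfloor+1$ for nilpotent groups ($n\ge4$) and $\frac32\log_2 n+O(1)$ for solvable groups. For arbitrary $G$, the worst case among its subgroups is determined, up to logarithmic factors, by its largest alternating section. The upper bounds use only powers, so they also bound the exponents of separating invariants. The lower bounds hold for arbitrary networks and any latent dimension.

## 1 Introduction

A symmetry of the data can be built into a neural network, as in models for sets [2] and for general permutation groups [3]. Kicki, Ozay and Skrzypczyński [1] do this with a Sum-Product layer. Each of its features applies $n$ networks $\phi_1,\dots,\phi_n$ to all $n$ input vectors and sums products of the results over the group. In their universality proof, $\phi_j$ imitates a power $t^{b_j}$.

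One of their tasks, the area of a polygon, suggests that this is wasteful. For vertices $(u_i,v_i)$, the signed area is $\frac12\sum_i(u_iv_{i+1}-v_iu_{i+1})$. Only three functions, $1$, $u$ and $v$, occur as factors, however many vertices there are. Could three functions per feature serve for every cyclically invariant target? What happens for other groups?

Two cases are classical. One function suffices for $S_n$, while $A_n$ needs $n$, because a determinant with dependent columns vanishes. For general $G$, Göbel's generators [4] have exponents up to $n-1$, so they give no saving. Dym and Gortler [5] reduce the number of features, which is a different resource. Work on colourings with prescribed symmetry [7, 16] is related, but it does not capture the logarithmic obstruction found below.

The strongest earlier bound we know follows from Draisma, Kahle and Wiersig [6]: a nonzero polynomial vanishing on all matrices of rank less than $k$ has at least $k!$ terms. The difference between the values of a feature at two inputs has at most $2|G|$ terms. Hence the required number $k$ of networks satisfies $k!\le2|G|$, which gives $O(n/\log n)$ for solvable groups.

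Here we replace this estimate by constant or logarithmic bounds and construct groups that attain them. The proofs borrow Olson's inequality for product sets [9] and the familiar argument with chains of stabilizers (compare [8]). The induction over blocks, and the extremal role of $S_4$, parallel the bounds on composition length in [10].

## 2 The Sum-Product Architecture with Shared Input Networks

Let $G\le S_n$ with $n\ge2$, and let the input be $x=(x_1,\dots,x_n)$ with $x_i\in[0,1]^{n_{in}}$. A *channel* is a function

$$\Sigma\Pi(x)=\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}),\tag{1}$$

where the $\phi_j$ are continuous and real-valued. The network of [1] passes $n_{mid}$ channels to a perceptron $f_{out}$ with a continuous non-polynomial activation.

First, define the *rank* of a channel as $\dim\operatorname{span}(\phi_1,\dots,\phi_n)$. Let $\rho(G)$ be the least $k$ such that networks with channels of rank at most $k$ uniformly approximate every continuous $G$-invariant function. We suppress $n_{in}$, since no bound below depends on it. By multilinearity, a channel of rank $k$ is a linear combination of channels with at most $k$ distinct factors. Thus $\rho(G)$ is also the number of distinct input networks needed per channel. These functions may be approximated by perceptrons without increasing the rank.

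Second, let $\eta(G)$ be the least $D$ such that the orbit sums

$$\sum_{g\in G}\prod_{j=1}^n t_{g(j)}^{\,b_j},\qquad 0\le b_j\le D,\tag{2}$$

separate the $G$-orbits in $\mathbb R^n$. They span the invariants of degree at most $D$ in each variable.

Last, the *thickness* $\theta(G)$ is the largest $m$ for which $A_m$ is a section of $G$, that is, a quotient of a subgroup. A group is *regular* if it is transitive with trivial point stabilizers. Our main result follows; all proofs are in the supplementary material.

**Proposition 1.**

- **(a)** If $G$ is abelian or regular, then $\rho(G)\le3$. Equality holds if $G$ has an element of order greater than $2$.
- **(b)** For $n\ge4$, the maximum of $\rho(G)$ over nilpotent $G\le S_n$ is $\lfloor\log_2n\rfloor+1$.
- **(c)** The maximum of $\rho(G)$ over solvable $G\le S_n$ lies between $\lfloor\frac32\log_2n\rfloor$ and $\lfloor\frac32\log_2n\rfloor+2$.
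- **(d)** There is an absolute constant $C$ such that every $G\le S_n$ satisfies
$$\theta(G)-2\log_2n-10\ \le\ \max_{H\le G}\rho(H)\ \le\ C\,\theta(G)\log_2n .$$

All four statements also hold with $\eta+1$ in place of $\rho$. The upper bounds are achieved with $n_{mid}=2n\,n_{in}+1$ channels.

The growing lower bounds come from one family. For $\mathbf d=(d_1,\dots,d_h)$ with $h\ge1$ and all $d_t\ge2$, put $P_0=1$ and $P_t=P_{t-1}\wr S_{d_t}$. Thus $P_h$ is the symmetry group of a rooted tree, acting on its $d_1\cdots d_h$ leaves. Define characters by $\chi_0=1$ and

$$\chi_t(g_1,\dots,g_{d_t};\pi)=\operatorname{sgn}(\pi)\prod_j\chi_{t-1}(g_j),$$

and let $G_{\mathbf d}=\ker\chi_h$.

**Proposition 2.** $\rho(G_{\mathbf d})=\eta(G_{\mathbf d})+1=1+\sum_t(d_t-1)$.

## 3 Comparative Analysis

### 3.1 Results for Families of Groups

Table 1 compares the bounds. Proposition 2 includes both $A_n=G_{(n)}$ and the quadrangle group $\mathbb Z_4=G_{(2,2)}$ of [1].

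*Table 1: Input networks needed per channel, in the worst case over each family.*

| Subgroups of $S_n$ | Used in [1] | Implied by [6] | This paper |
|---|---|---|---|
| Cyclic $\mathbb Z_n$, $n\ge3$ | $n$ | $O(\log n/\log\log n)$ | $3$ |
| Dihedral $D_{2n}$ | $n$ | $O(\log n/\log\log n)$ | at most $5$ |
| Abelian, $n\ge3$ | $n$ | $O(n/\log n)$ | $3$ |
| Nilpotent, $n\ge4$ | $n$ | $O(n/\log n)$ | $\lfloor\log_2n\rfloor+1$ |
| Solvable | $n$ | $O(n/\log n)$ | $\frac32\log_2n+O(1)$ |
| Bounded thickness | $n$ | $O(n/\log n)$ | $\Theta(\log n)$ |

### 3.2 Consequences for the Input Stage

A channel of rank $k$ needs $kn$ evaluations of nonlinear functions instead of $n^2$. Their linear combinations and the sum over $G$ must still be computed.

The lower bounds also constrain implementations. Suppose that all $\phi_j$ are affine readouts of one hidden layer of width $w$. Then every channel has rank at most $w+1$. If $w+1<\rho(G)$, no increase in depth or in $n_{mid}$ restores universality.

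## 4 Conclusion

Most input networks of the Sum-Product layer are redundant unless the group has a large alternating section. For nilpotent groups in the worst case, arbitrary learned functions save nothing over plain powers.

We have not determined $\rho$ for every individual group. It is not monotone in the group, as $A_n\le S_n$ shows, and this is why part (d) takes a maximum over subgroups. A natural remaining case is $S_m$ acting on the edges of a complete graph.

## 5 Supplementary Material

Write $G^O$ for the group induced on an orbit $O$. Let $\ell(N)$ be the number of prime factors of $N$, counted with multiplicity, and put $\ell(G)=\ell(|G|)$. For solvable $G$ this is the composition length.

### 5.1 From Small Exponents to Universality

**Theorem 1** ([5]). Let $F(x;w)$ be a polynomial in $x\in\mathbb R^N$ and parameters $w$, invariant in $x$. Suppose that $F(x;\cdot)\ne F(y;\cdot)$ whenever $x$ and $y$ lie in different orbits. Then $2N+1$ generic choices of $w$ separate all orbits.

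**Lemma 1.** $\rho(G)\le\eta(G)+1$, and $2n\,n_{in}+1$ channels of rank at most $\eta(G)+1$ suffice.

*Proof.* In (1), take $\phi_j(u)=p_j(\langle a,u\rangle)$ with $\deg p_j\le\eta(G)$. The parameters are $a$ and the coefficients of the $p_j$.

Given inequivalent $x,y$, choose $a$ so that $\langle a,\cdot\rangle$ is injective on their entries. The projected inputs remain inequivalent, so some orbit sum (2) separates them. Theorem 1 gives $2n\,n_{in}+1$ channels that embed the compact orbit space. Every continuous invariant function is therefore a continuous function of these channels. It extends by Tietze's theorem, and $f_{out}$ approximates it [15]. ∎

### 5.2 Isolating an Input by Short Lists

Regard inputs as words over an infinite alphabet. A *class* of a word $x$ is the set of positions carrying one of its letters. Consider lists of letters $L_i$, one for each position, with $x_i\notin L_i$. They *exclude* a word $z$ if $z_i\in L_i$ for some $i$. They *isolate* $x$ in a set $Z$ if they exclude every word of $Z\setminus\{x\}$.

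Let $c(G,x)$ be the least integer $c\ge0$ with the following property. For every $s$, and every union $Z\ni x$ of at most $s$ orbits, lists of size at most $s-1+c$ isolate $x$ in $Z$. Put $c(G)=\max_xc(G,x)$. Allowing any number of orbits is what makes this cost subadditive over blocks.

**Lemma 2.**

1. If $H\le G$, then $c(H)\le c(G)$. Also, $c(G)=\max_Oc(G^O)$.
2. If $x$ has $t$ distinct letters, then $c(G,x)\le t-1$.
3. If $H$ is the stabilizer in $G$ of a class of $x$, then $c(G,x)\le1+c(H)$. If $G$ fixes $x$, then $c(G,x)=0$. Consequently $c(G)\le\ell(G)$.
4. Let a transitive group $G$ induce $L$ on a system of blocks, and let the stabilizer of a block induce $K$ on that block. Then $c(G)\le c(K)+c(L)$.

*Proof.* (1) Each $H$-orbit lies in a $G$-orbit. To isolate $x$, isolate its restriction to each $O$. Conversely, words on $O$ can be extended by one constant letter, and then the lists outside $O$ exclude nothing.

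For (2) and (3), consider an orbit whose words are not rearrangements of $x$. Some letter $a$ occurs more often in these words than in $x$. Adding $a$ to every $L_i$ with $x_i\ne a$ excludes the whole orbit at the cost of one letter per list. We may therefore assume that all words of $Z$ are rearrangements of $x$.

(2) At each position, list the other $t-1$ letters.

(3) List the letter of the given class at all positions outside that class. Every surviving word has this same class for that letter, so the survivors form at most $s$ orbits of $H$. This proves the first claim.

If $G$ fixes $x$, then $x$ is constant on every orbit $O$ of positions. A word $z\ne x$ carries a different letter somewhere in some $O$. Listing that letter throughout $O$ excludes all of $Gz$, so $c(G,x)=0$. If $G$ does not fix $x$, some class has a proper stabilizer. Induction now gives $c(G)\le\ell(G)$.

(4) Embed $G$ in $K\wr L$. Replace each block of a word $z$ by its $K$-orbit, obtaining a shorter word $\bar z$. Lists $\bar L_j$ of size at most $s-1+c(L)$ isolate $\bar x$ in $\bar Z$.

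On block $j$, isolate the restriction of $x$ in the union of its own $K$-orbit and the orbits in $\bar L_j$. There are at most $s+c(L)$ such orbits, so lists of size $s-1+c(L)+c(K)$ suffice.

Let $z\in Z\setminus\{x\}$. If $\bar z\ne\bar x$, then $z$ is excluded on a block with $\bar z_j\in\bar L_j$. Otherwise it is excluded on any block where it differs from $x$. ∎

**Lemma 3.** We have $\eta(G)\le c(G)+1$. If $G\le W$, then $\eta(G)\le\max(c(W),\eta(W))$. Moreover, $\eta(K\wr S_d)\le\eta(K)$.

*Proof.* Let $x,y\in\mathbb R^n$ with $y\notin Gx$. If lists $L_i$ isolate $x$ in $Gx\cup Gy$, then the $G$-average of

$$\prod_i\prod_{a\in L_i}(t_i-a)$$

vanishes at $y$ and not at $x$. Taking $s=2$ gives the first claim.

For the second, either a $W$-invariant separates $x$ and $y$, or $Gx\cup Gy$ lies in a single $W$-orbit. In the latter case take $s=1$.

For the third, inequivalent inputs have different multisets of $K$-orbits on their blocks $B_1,\dots,B_d$. A generic $K$-invariant $P$ of degree at most $\eta(K)$ in each variable distinguishes these finitely many orbits. Then $\prod_j(\tau+P(t|_{B_j}))$ separates the inputs for a suitable real $\tau$. ∎

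For regular groups, the cost does not grow with the order.

**Theorem 2** ([9]). Let $A$ generate a finite group $H$, with $1\in A$. Every nonempty $X\subseteq H$ satisfies $|AX|\ge\min(|H|,\,|X|+|A|/2)$.

**Lemma 4.** If $G$ is regular, then $c(G)\le1$.

*Proof.* It suffices to exclude $Z\setminus\{x\}$ by lists of size at most one, for any single orbit $Z$, whether or not it contains $x$. We do so by assigning to each word its own position at which it differs from $x$.

Let $\mathcal F\subseteq Z\setminus\{x\}$, and let $T$ be the set of positions where some word of $\mathcal F$ differs from $x$. By Hall's theorem, we need $|T|\ge|\mathcal F|$. This is clear if $|\mathcal F|\le1$. Otherwise fix $z\in\mathcal F$ and put

$$A=\{g\in G: gz\text{ agrees with }z\text{ outside }T\}.$$

Then $1\in A$ and $\mathcal F\subseteq Az$, so it suffices to prove $|T|\ge|A|$.

The group $H=\langle A\rangle$ moves $z$, so $z$ is nonconstant on some $H$-orbit of positions. By regularity, identify that orbit with $H$. Split it into nonempty sets $X$ and $Y$ that share no letter of $z$, with $|X|\le|Y|$. The sets $AX\setminus X$ and $AY\setminus Y$ are disjoint. Both lie in $T$, since at each of their positions some $gz$ with $g\in A$ differs from $z$.

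If $|X|\ge|A|/2$, Theorem 2 gives at least $|A|/2$ elements in each set. Otherwise it gives $|AY\setminus Y|\ge|X|$, while $|AX\setminus X|\ge|A|-|X|$. In both cases $|T|\ge|A|$. ∎

Two orbits of $D_{2n}$ form at most four orbits of $\mathbb Z_n$. Hence Lemma 4 and the proof of Lemma 3 give $\eta(D_{2n})\le4$, as used in Table 1.

### 5.3 Proposition 2 and its Proof

Put $k=\sum_t(d_t-1)$. Lemma 2 gives $c(P_h)\le k$, and Lemma 3 gives $\eta(P_h)\le\eta(P_0)=1$. Hence $\eta(G_{\mathbf d})\le k$. By Lemma 1, it remains to find two inequivalent inputs that no channel of rank at most $k$ separates.

Choose distinct letters $a_{t,i}$ for $1\le t\le h$ and $1\le i<d_t$, and one further letter $z$. Define words by $w_0(u)=u$ and

$$w_t(u)=\big(w_{t-1}(a_{t,1}),\dots,w_{t-1}(a_{t,d_t-1}),\,w_{t-1}(u)\big).$$

Let $x=w_h(z)$. Sibling subtrees of $x$ carry different sets of letters, so $x$ has trivial stabilizer in $P_h$. If $\chi_h(\tau)=-1$, then $y=\tau x$ lies outside $G_{\mathbf d}x$.

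A channel of rank at most $k$ has $\phi_j=\xi_j\circ\psi$, where $\psi$ takes values in $\mathbb R^k$ and the $\xi_j$ are linear. Its values at $x$ and $y$ differ by a linear functional of the tensor

$$\sum_{g\in P_h}\chi_h(g)\;g\big(\psi(x_1)\otimes\dots\otimes\psi(x_n)\big).\tag{3}$$

Let $T_t(v)$ be the corresponding sum for $P_t$ and $w_t(z)$, with the factor $\psi(z)$ replaced by $v\in\mathbb R^k$. The letter $z$ occurs once, so $T_t$ is linear, and $T_0$ is the identity. Summing first over $P_{t-1}^{d_t}$ and then over $S_{d_t}$ gives

$$T_t(v)=T_{t-1}(\psi(a_{t,1}))\wedge\dots\wedge T_{t-1}(\psi(a_{t,d_t-1}))\wedge T_{t-1}(v).$$

If the first $d_t-1$ factors are dependent, then $T_t=0$. Otherwise they span a subspace of the image of $T_{t-1}$ that the wedge annihilates. Thus

$$\operatorname{rank}T_t\le\max\big(0,\ \operatorname{rank}T_{t-1}-(d_t-1)\big).$$

It follows that $T_h=0$, so (3) vanishes. ∎

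After extension by a constant letter, the same pair gives the same lower bound for any group that induces $G_{\mathbf d}$ on an invariant subset.

### 5.4 Proposition 1 and its Proof

By Lemma 1, it suffices to prove the upper bounds for $\eta+1$ and the lower bounds for $\rho$.

#### (a) Abelian and regular groups

Each $G^O$ is regular, so Lemmas 2–4 give $\eta(G)\le2$.

Suppose $g^2(i)\ne i$, and put $j=g(i)$. Any element taking $i$ to $j$ acts as $g$ on their orbit, so no element interchanges $i$ and $j$. Let $x$ carry distinct letters at $i$ and $j$, and a third letter $z$ elsewhere. Swapping the entries at $i$ and $j$ gives an inequivalent input $y$.

A channel of rank at most $2$ is an invariant multilinear form in vectors $\psi(x_1),\dots,\psi(x_n)\in\mathbb R^2$. Put $w=\psi(z)$ in all slots except $i,j$, and antisymmetrize in those two slots. This gives an alternating form $B$ on $\mathbb R^2$, and invariance under $g$ gives $B(\cdot,w)=0$. If $w\ne0$, this forces $B=0$. If $w=0$, then $B=0$ because $n\ge3$. Hence the channel agrees on $x$ and $y$.

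#### (b) Nilpotent groups

Put $h=\lfloor\log_2n\rfloor\ge2$. The $2$-group $G_{(2,\dots,2)}$ with $h$ levels, together with fixed points, gives the lower bound.

A primitive nilpotent group has prime order. By Lemma 2, a transitive nilpotent group of degree $d$ therefore has $c\le\ell(d)$. For each orbit $O$ of $G$, of length $d$, we choose $W_O\ge G^O$ with $c(W_O),\eta(W_O)\le h$.

- If $d$ is odd, take $W_O=G^O$. Here $\ell(d)+1\le h$, because $h\ge2$ and $3^t\ge2^{t+1}$ for $t\ge2$.
- If $d$ is even, nilpotency places a point stabilizer in a subgroup of index $2$. Thus $G^O\le W_O=K\wr S_2$, with $K$ transitive and nilpotent of degree $d/2$. Both quantities are at most $c(K)+1\le\ell(d)\le h$.

Lemma 3 with $W=\prod_OW_O$ gives $\eta(G)\le h$.

#### (c) Solvable groups

Let $4^h\le n<4^{h+1}$. Apply Proposition 2 with $h$ entries equal to $4$, adding an entry $2$ if $n\ge2\cdot4^h$. The resulting solvable group has $\rho\ge\lfloor\frac32\log_2n\rfloor$.

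The upper bound follows from Lemma 3 and Lemma 5 below, for which we use two theorems.

**Theorem 3** ([10], Theorems 1.2 and 1.3). A solvable permutation group of degree $d$ has $\ell\le\frac43(d-1)$. If it is primitive and $d\ge2$, then $\ell\le\frac83\log_2d-\frac43$.

**Theorem 4** (see [11], Theorem 2.2). Let $H_1$ be an irreducible primitive solvable linear group on a space of order $q$ over $\mathbb F_p$. There are positive integers $a,e,b$ and a solvable group $S$ such that, with $w=p^a$:

- $q=w^{eb}$, and every prime divisor of $e$ divides $w-1$;
- $|H_1|$ divides $a(w-1)e^2|S|$;
- $S$ acts faithfully on a direct sum of irreducible modules of total order $e^2$;
- if $e=t^k$ with $t$ prime, then $S\le\mathrm{Sp}_{2k}(t)$.

**Lemma 5.** Put $\mu(t)=\frac32\log_2t$. Every solvable $G\le S_n$ satisfies $c(G)\le\mu(n)$.

*Proof.* We use induction on $n$, the case $n=1$ being trivial. By Lemma 2, we may assume that $G$ is primitive, and hence affine over some $\mathbb F_p$. Constant words cost nothing, and a class of any other word has an intransitive stabilizer. By Lemma 2(3), it suffices to prove

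$$c(H^O)\le\mu(|V|)-1\tag{4}$$

whenever $1<|V|\le n$, the group $H\le\mathrm{AGL}(V)$ is solvable, and $O\ne V$ is an orbit. We prove (4) by induction on $\dim V$.

*Step 1: reduction to irreducible linear groups.* Suppose the linear part of $H$ preserves a subspace $0\ne U\ne V$. Its cosets cut $O$ into blocks. The induction on $n$ bounds the two costs in Lemma 2(4) by $\mu(|U|)$ and $\mu(|V/U|)$. Since $O\ne V$, either a block is a proper subset of its coset, or the blocks form a proper subset of $V/U$. The induction on dimension saves $1$ in that term, giving (4).

Now let the linear part be irreducible. The translations in $H$ form a proper invariant subspace, so they are trivial. If $H\ne1$, take a minimal normal subgroup $N$, which is elementary abelian. Its linear part fixes no nonzero vector, so $|N|$ is prime to $p$. Averaging an orbit gives a fixed point of $N$. This point is unique, so $H$ fixes it.

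We may thus assume $H\le\mathrm{GL}(V)$. By Lemma 2(1), we may adjoin the scalars and bound $c(H)$ on all of $V$.

*Step 2: reduction to groups with a long orbit.* Let the longest orbit have size $\delta|V|$. All orbits have size less than $n$, so $c(H)\le\mu(\delta|V|)$. The punctured lines are blocks on which their stabilizers act regularly. Lemma 4 therefore also gives

$$c(H)\le1+\mu\big(\delta|V|/(p-1)\big).$$

These bounds prove (4) unless

$$p=2,\ \ \delta>2^{-2/3}>0.629,\qquad\text{or}\qquad p=3,\ \ \delta>2^{-1/3}>0.793.\tag{5}$$

Assume (5). Write $V=V_1^r$ and $H\le H_1\wr P$, where $H_1$ is an irreducible primitive solvable group containing the scalars, and $P\le S_r$ is solvable. Put $q=|V_1|$, and let $\delta_1q$ be the size of the longest $H_1$-orbit.

The number of components lying in a given $H_1$-orbit is constant on $H$-orbits and has a binomial distribution on $V$. A binomial probability $\pi_j$ with $0<j<r$ is at most $\frac12$, because $\pi_{j-1}\pi_{j+1}\ge\pi_j^2/4$. Since $\delta>\frac12$, the longest orbit has all its components in one $H_1$-orbit. Hence

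$$\delta\le\delta_1^r.\tag{6}$$

*Step 3: reduction to four spaces.* Theorem 3 gives $c(H)\le\ell(H)\le r\ell(H_1)+\frac43(r-1)$. So (4) holds whenever

$$\ell(H_1)+\tfrac43\le\mu(q).\tag{7}$$

Use the notation of Theorem 4, and put $\beta(w)=\ell(a(w-1))$. Each irreducible summand, extended by the group that $S$ induces on it, is a primitive permutation group. For $e>1$, Theorem 3 therefore gives $\ell(e^2|S|)\le\frac{16}3\log_2e-\frac43$. Thus (7) follows from

$$\beta(w)+\max\big(\tfrac43,\ \tfrac{16}3\log_2e\big)\le eb\,\mu(w).\tag{8}$$

For $w\ge16$ we have $\beta(w)\le\mu(w)-\frac43$. This follows from the estimates

- $\beta(2^a)\le\log_2a+a\log_32$, used for $a\ge4$;
- $\beta(3^a)\le\log_2a+a\log_23$, used for $a\ge5$;
- $\beta(27)=3$ and $\beta(81)=7$.

Also $\frac{16}3\log_2e\le6(e-1)\le(e-1)\mu(w)$. So (8) holds for $w\ge16$.

For $w=2,3,4,8,9$, the values of $\beta$ are $0,1,2,2,4$, and $e$ is a power of $1,2,3,7,2$, respectively. Substitution shows that (8) fails only when $b=1$ and

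$$(w,e)\in\{(4,1),\ (4,3),\ (3,4),\ (3,2),\ (9,1)\}.$$

*Step 4: the remaining spaces.* We use (5) and (6) in each case.

- **$q=4$.** Here $\delta_1\le\frac34$, so $r=1$. Then $\ell(H)\le2=\mu(4)-1$.
- **$q=64$.** The order of $H_1$ divides $1296$, so $\ell(H_1)\le8$ and $\delta_1\le\frac{54}{64}$. This forces $r\le2$. Then $\ell(H)\le8r+(r-1)=\mu(64^r)-1$.
- **$q=81$.** The order of $H_1$ divides $32|S|$, where $S\le\mathrm{Sp}_4(2)\cong S_6$. The longest $H_1$-orbit has more than $64$ elements, so its size is $72$ or $80$. If it is $72$, the other eight nonzero vectors are $\pm v_1,\dots,\pm v_4$. They span $V_1$ by irreducibility, so $H_1$ is monomial, contrary to primitivity. If it is $80$, then $5$ divides $|S|$. Solvability forces $|S|$ to divide $20$, so $\ell(H_1)\le8$ and (7) holds.
- **$q=9$.** Since $(8/9)^2<0.793$, we have $r=1$. Consider $\mathrm{GL}_2(3)$ on its eight nonzero vectors. A word with a singleton class costs at most $1+\ell(6)=3$, by Lemma 2(3). Any other word has at most four letters and costs at most $3$, by Lemma 2(2). Finally, $3<\mu(9)-1$. ∎

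#### (d) Arbitrary groups

**Theorem 5** ([12], sharpening Babai, Cameron and Pálfy). There is an absolute constant $C_0$ such that every primitive group $K$ of degree $d$ has order at most $d^{\,C_0\theta(K)}$.

This theorem relies on the classification of finite simple groups. It gives $c(K)\le\log_2|K|\le C_0\theta(K)\log_2d$. Thickness does not increase on passing to sections, so Lemma 2 gives $c(H)\le C_0\theta(G)\log_2n$ for every $H\le G$. Lemma 3 now proves the upper bound.

For the lower bound we use three standard facts, valid for $m\ge10$.

- **(F1)** A subgroup of $A_m$ of index less than $\frac12\binom m{\lfloor m/2\rfloor}$ lies between the pointwise and setwise stabilizers of a set of fewer than $m/2$ points [13, Theorem 5.2A].
- **(F2)** Every nontrivial irreducible representation of $A_{m-1}$ over $\mathbb F_p$ has dimension at least $m-3$. The only proper nonzero $A_m$-submodules of $\mathbb F_p^m$ are the constants and the sum-zero module $M_0$ [14, §5.3].
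- **(F3)** The only perfect central extension of $A_m$ with nontrivial kernel is Schur's double cover, in which double transpositions lift to elements of order $4$.

**Lemma 6.** Suppose that $A_m$ is a section of $G\le S_n$ and $m\ge2\log_2n+10$. Then some subgroup of $G$ induces the alternating group on an invariant set of at least $m-\log_2n$ points.

*Proof.* We use induction on $n+|G|$. A simple section of $G$ is a section of some $G^O$. We may therefore assume that $G$ is transitive and that no proper subgroup has the section $A_m$. There is then a surjection $\pi:G\to A_m$ that is onto for no proper subgroup. So $G$ is perfect, and $N=\ker\pi$ lies in the Frattini subgroup and is nilpotent.

The image of a point stabilizer $G_1$ is a proper subgroup of index at most $n\le2^{m/2-5}$. Fact (F1) supplies a set $T$ of size $t$ with $1\le t<m/2$. The map $g(1)\mapsto\pi(g)T$ sends the $n$ positions equivariantly onto the $t$-subsets of $\{1,\dots,m\}$.

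Suppose $t\ge2$, and fix $T'\subset T$ of size $t-1$. The number of positions lying over sets containing $T'$ is

$$n'=nt\Big/\binom m{t-1}\le n/2^{t-1},$$

since $\binom{2t}{t-1}\ge t2^{t-1}$. On these positions, the preimage of the pointwise stabilizer of $T'$ induces a group with quotient $A_{m-t+1}$. The induction hypothesis applies, and $m-t+1-\log_2n'\ge m-\log_2n$.

Suppose $t=1$. The fibres form $m$ blocks. If they are singletons, we are done. Otherwise $G_1$ lies in a maximal subgroup $Y$ of $B=NG_1=\pi^{-1}(A_{m-1})$, and we derive a contradiction.

The primitive action of $B$ on $B/Y$ has a transitive nilpotent normal subgroup, induced by $N$. It is therefore affine over some $\mathbb F_p$, with $N$ inducing the translations. Its linear part is an irreducible representation of $A_{m-1}$ of dimension at most $\log_2n<m-3$. By (F2), this representation is trivial, so $B$ induces $\mathbb Z_p$.

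Thus $G$ acts on $G/Y$ as a subgroup $\bar G$ of $\mathbb Z_p\wr A_m$. Being perfect, $\bar G$ lies in $M_0\rtimes A_m$. The image $M$ of $N$ is a nonzero submodule of $M_0$, and (F2) leaves two cases.

- If $M=M_0$, then $\bar G$ has a proper subgroup mapping onto $A_m$, contrary to minimality.
- If $M$ consists of the constants, then $\bar G$ is a perfect central extension of $A_m$. The action on $B/Y$ maps the image of $B$ onto $\mathbb Z_p$ and is faithful on $M$. Hence the extension splits over $A_{m-1}$, contrary to (F3). ∎

If $\theta(G)\ge2\log_2n+10$, Lemma 6 and the lower bound of Section 5.3 for $A_d=G_{(d)}$ give a subgroup $H$ with $\rho(H)\ge\theta(G)-\log_2n$. Otherwise the lower bound in (d) is trivial. This completes the proof of Proposition 1. ∎
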